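\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}

\title{Which Algorithms Are DCA? Lifting Majorization-Minimization
to DC Programming, with Application to DCA-Like}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many iterative methods have been recognized, one at a time, as instances of DCA (Difference of Convex functions Algorithm), often after lifting the problem to more variables. In this paper, we determine how far this goes for minimization over a compact convex subset of $\R^n$. We prove that a majorization-minimization (MM) algorithm with convex surrogates has exactly the iterates of DCA on an equivalent finite-dimensional DC program, provided that its steps are unique and its majorization gap is $C^4$ and positive at every nonzero step. If the surrogates are uniformly strongly convex, the gap is $C^2$ with quadratic growth, and there are finitely many fixed points, then $3n$ explicit polynomials serve as the extra variables, whatever the objective and the algorithm. The order is optimal: smooth liftings may need $(n-1)/2$ extra variables. For $C^2$ objectives and continuous iterations that map into the interior and have nondegenerate fixed points, we give a necessary and sufficient condition for being a DCA after a $C^2$ lifting. As an application, in this last setting DCA-Like with a fixed parameter that always passes its test is a true DCA exactly when no step crosses a point as high as its starting point.
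\end{abstract}

\section{Introduction}
This work concerns iterative methods $x^{k+1}=Tx^k$ for the problem
\begin{equation}\label{model}
\min\{F(x):x\in X\},
\end{equation}
where $X\subset\R^n$ is compact and convex with nonempty interior, $F:X\to\R$ is continuous (possibly nonconvex and nonsmooth), and $T$ maps $X$ into itself. We ask when such a method is an instance of DCA \citep{PL97}.

The question has received many positive answers, on which rests the view of DCA as a unifying framework \citep{LP18}.

$\bullet$ The proximal point, projected gradient and forward-backward methods, with suitable step sizes, are DCA for decompositions of $F$ itself.

$\bullet$ Reweighted $\ell_1$ and $\ell_2$ methods become DCA once extra variables are introduced \citep{LPLV15}. \citet{YR03} rewrote EM and variational bounding methods as concave-convex procedures.

$\bullet$ \citet{LLPT18} lift $f(x)+\sum_i h_i(g_i(x))$ by variables $z_i\ge g_i(x)$. They introduce DCA-Like, whose decompositions need not be DC, and show that it contains the MM algorithm of \citet{YPK15} for t-SNE.

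Each of these identifications exploits a particular formula. The general results go in the other direction: DCA is an MM algorithm in the sense of \citet{LHY00}, a Bregman proximal method \citep{FFS23}, and a Frank-Wolfe method \citep{YS22}. Formally, any MM algorithm with surrogate $U$ is a DCA for the concave function $\nu\mapsto\min_y\int U(x,y)\,d\nu(x)$ of a probability measure, but this uses infinitely many variables. Comparing surrogates does not settle the finite-dimensional question, because different surrogates can produce the same iterates. \citet{CZL14} point out this difficulty for another class of algorithms. To our knowledge, it was not known whether MM contains more algorithms than DCA with reformulation, or how to decide whether a given iteration is a DCA.

\medskip\noindent\textit{Paper's contribution.}
We prove that the two classes coincide, up to regularity conditions. Every DCA on a lifted problem is an MM algorithm with convex surrogates. Conversely, every MM algorithm with convex surrogates, unique steps and a $C^4$ gap that is positive at nonzero steps is a DCA on a lifted problem (Theorem~\ref{t1}).

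For regular MM schemes, defined in Section~\ref{s2}, we find the order of the number of extra variables. When there are finitely many fixed points, $3n$ suffice (Theorem~\ref{t2}), and a smooth lifting may need $(n-1)/2$ (Theorem~\ref{t5}). If more variables are allowed, the lifting can be made with convex constraints $z_a\ge g_a(x)$ and a concave increasing objective.

We then characterize these algorithms in terms of $F$ and $T$ alone, for $C^2$ objectives and interior iterations with nondegenerate fixed points (Theorem~\ref{t3}). The criterion is a descent condition along each step and a matrix condition at each fixed point. It can therefore also prove that a method is not a DCA under any $C^2$ lifting. Without extra variables the situation is rigid: an interior iteration converging to a single point determines its only possible decomposition by an explicit series (Theorem~\ref{t4}).

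Finally, we apply the criterion to DCA-Like with a fixed parameter.

The proofs borrow four ideas: expressing $F$ as a concave function of features, as in half-quadratic regularization \citep{GY95}; Kergin interpolation \citep{K80,M80}; the polynomials used for neighborly embeddings by \citet{KW08}; and counting Taylor coefficients, as \citet{AA14} did for Hessian metrics.

Section~\ref{s2} recalls DCA and MM and defines liftings. Section~\ref{s3} contains the lifting theorems and the characterization, and Section~\ref{s4} treats the need for extra variables. DCA-Like is considered in Section~\ref{s5}. All theorems are proved in the supplementary material that follows the references.

\section{Overview of DCA and MM}\label{s2}
A DC program minimizes $G-H$, where $G$ and $H$ are convex. When $H$ is differentiable at the current point $Z^k$, DCA takes for $Z^{k+1}$ a solution of
\[
\min_Z\ \{G(Z)-\ip{\nabla H(Z^k)}{Z}\}.
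\]
The next definition abstracts the reformulation of \citet{LLPT18}.

\begin{definition}
A \emph{lifting} of $T$ with $m$ extra variables consists of a continuous map $g:X\to\R^m$, a proper lower semicontinuous convex function $G$ on $\R^n\times\R^m$, and a finite convex function $H$ on $\R^n\times\R^m$. We require that $H$ be differentiable at each point $\Lambda x=(x,g(x))$, $x\in X$, and that the following hold.

(L1) $G(x,z)=+\infty$ for $x\notin X$. For $x\in X$, $\min_z(G-H)(x,z)=F(x)$, and the minimum is attained at $z=g(x)$.

(L2) For each $y\in X$, the DCA subproblem at $\Lambda y$ has the unique solution $\Lambda Ty$.

The lifting is $C^2$ if $g$ and $H\circ\Lambda$ extend to $C^2$ maps on $\R^n$. It is \emph{smooth} if, in addition, $g$ and $\nabla H\circ\Lambda$ are $C^\infty$ on the set of interior points of $X$ not fixed by $T$.
\end{definition}

Condition (L1) makes the DC program equivalent to \eqref{model}. Condition (L2) says that DCA started at $\Lambda x^0$ generates $\Lambda x^k$. Since $H$ is differentiable along the way and the solutions are unique, DCA has no choices to make. In particular, the algorithm cannot be hidden in a selection of subgradients.

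An \emph{MM scheme} is a function $U(x,y)=F(x)+D(x,y)$ such that, for each $y\in X$,
\[
D(\cdot,y)\ge0\ \text{on }X,\qquad D(y,y)=0,
\]
and the surrogate $U(\cdot,y)$ is convex on $X$ with a unique minimizer $Ty$. We say that the \emph{gap} $D$ is $C^r$ if it is defined on $\R^n\times X$ and its $x$-derivatives of orders $0,\dots,r$ are jointly continuous. For $r\ge1$ this implies that $T$ is continuous and that $\nabla_xD(y,y)=0$, first for interior $y$ and then for all $y$ by continuity.

The scheme is \emph{regular} if its gap is $C^2$ and, for some $c>0$ and all $y\in X$,
\begin{equation}\label{reg}
D(x,y)\ge c\|x-y\|^2\ \ (x\in X),\qquad U(\cdot,y)-c\|\cdot\|^2\ \text{is convex on }X.
\end{equation}
Adding a proximal term to a scheme with a $C^2$ gap makes it regular. Smoothness is asked only of $D$, so $F$ may contain a nonsmooth convex term and the constraints may be active.

\section{MM algorithms as DCA}\label{s3}
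One direction is elementary. It shows that convexity of the surrogates is the right hypothesis.

\begin{proposition}\label{p1}
Suppose that $T$ has a lifting. Then for each $y\in X$ there is a convex function $V_y\ge F$ on $X$ with $V_y(y)=F(y)$ that is minimized at $Ty$. Moreover, $V_y(Ty)<F(y)$ unless $Ty=y$.
\end{proposition}

For the converse, there is no hope of reproducing the surrogates themselves. On $\Lambda(X)$, the gaps of DCA lie in the finite-dimensional span of $1$, $x$, $g$ and $H\circ\Lambda$. The gaps of an MM scheme can span an infinite-dimensional space, as for $D(x,y)=e^{\|x-y\|^2}-1$. We reproduce the iterates instead. A step depends only on the surrogate near the two points $y$ and $Ty$, and on an inequality elsewhere.

\begin{theorem}\label{t1}
Let $T$ be the map of an MM scheme whose gap is $C^4$ and satisfies $D(Ty,y)>0$ whenever $Ty\ne y$. Then $T$ has a lifting in which $g$ consists of the monomials of degrees $2$, $3$ and $4$.
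\end{theorem}

For regular schemes far fewer variables are needed. Put
\begin{equation}\label{feat}
\ell_i(x)=\sum_{j=1}^n i^{\,j-1}x_j\quad(1\le i\le 2n-1),\qquad
\omega=\sum_i\ell_i^4,\qquad
g^*=(\ell_1^2,\dots,\ell_{2n-1}^2,\ \nabla\omega,\ \omega).
\end{equation}
The polynomial map $g^*:\R^n\to\R^{3n}$ depends only on $n$.

\begin{theorem}\label{t2}
Let $T$ be the map of a regular MM scheme. The following statements hold.

(i) If $T$ has finitely many fixed points, then it has a $C^2$ lifting with $g=g^*$. This lifting is smooth if $D$ and $T$ are $C^\infty$.

(ii) Whatever the set of fixed points, there are finitely many convex functions $g_1,\dots,g_m$ on $X$ and a concave increasing function $h$ on $\R^m$ such that $F=h\circ g$ and
\[
\min\{h(z):x\in X,\ g_a(x)\le z_a,\ a=1,\dots,m\}
\]
is a lifting of $T$. Here $G$ is the indicator function of the constraints and $H=-h$.
\end{theorem}

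\begin{remark}
$\bullet$ Part (ii) has the form of the reformulation of \citet{LLPT18}, except that $h$ need not be a sum of functions of one variable.

$\bullet$ Suppose that convexity of the surrogates is dropped in Theorem~\ref{t1}. The proof still gives (L2), $(G-H)\circ\Lambda=F$ and $\min(G-H)=\min F$. Only the minimization over $z$ for fixed $x$ in (L1) is lost.

$\bullet$ The functions $G$, $H$ and $h$ are constructed as optimal values and need not have closed forms. The theorems identify algorithms, and do not make their steps cheaper.
\end{remark}

\subsection{Characterization of lifted DCA}
Let $F\in C^2(\R^n)$ and let $T:X\to\inte X$ be continuous. For symmetric matrices, $B\succ Q$ means that $B-Q$ is positive definite. Consider two conditions.

(C1) If $Ty\ne y$, then $\ip{\nabla F(y)}{Ty-y}<0$, and $F(x)<F(y)$ for all $x$ in the segment $(y,Ty]$.

(C2) Near each fixed point $y_0$ we have $\nabla F(y)=B(y)(y-Ty)$, where $B$ is a continuous symmetric matrix function with $B(y_0)\succ0$ and $B(y_0)\succ\nabla^2F(y_0)$.

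Call a fixed point $y_0$ \emph{nondegenerate} if $T$ is differentiable at $y_0$ and both $A=DT(y_0)$ and $Q=\nabla^2F(y_0)$ are invertible.

\begin{theorem}\label{t3}
Let $F\in C^2(\R^n)$ and let $T:X\to\inte X$ be continuous.

(i) $T$ is the map of a regular MM scheme if and only if (C1) and (C2) hold.

(ii) If all fixed points are nondegenerate, the following are equivalent:
\begin{itemize}
\item[(a)] $T$ has a $C^2$ lifting, with any number of extra variables;
\item[(b)] $T$ has a $C^2$ lifting with $g=g^*$;
\item[(c)] $T$ is the map of a regular MM scheme;
\item[(d)] (C1) holds, and at each fixed point $\nabla F=0$ and $Q=B(I-A)$ for a symmetric matrix $B$ with $B\succ0$ and $B\succ Q$.
\end{itemize}
\end{theorem}

At a fixed point with $Q\succ0$, the matrix condition in (d) says that $QA$ is symmetric and that the eigenvalues of $A$ lie in $(0,1)$. For the gradient method with step $\tau>0$ we have $B=I/\tau$, so the condition reads $\tau\nabla^2F\prec I$ at the critical points. Thus, in the setting of (ii), a gradient method with $\tau\lambda_{\max}(Q)>1$ at some minimizer has no $C^2$ lifting, even if it decreases $F$ at every step.

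\section{The need for extra variables}\label{s4}
Let $F\in C^1(\R^n)$ and $T:X\to\inte X$. Consider decompositions $F=G-H$ into convex functions on $X$, with $H$ of class $C^1$. Such a decomposition \emph{generates} $T$ if $Ty$ minimizes $G-\ip{\nabla H(y)}{\cdot}$ over $X$ for every $y$. A lifting with $m=0$ is an example.

\begin{theorem}\label{t4}
In this setting, the following statements hold.

(i) If all orbits of $T$ converge, with finitely many possible limits, then at most one decomposition generates $T$, up to adding the same affine function to $G$ and $H$.

(ii) If all orbits converge to the same point, then some decomposition generates $T$ if and only if the series
\[
S(y)=\sum_{k\ge1}\nabla F(T^ky)
\]
converges on $X$ to the gradient of a convex $C^1$ function $H$ for which $F+H$ is convex.
\end{theorem}

\begin{example}
Let $F(x)=\frac12\|x\|^2+x_1^2x_2$ on a small disc centered at $0\in\R^2$, and let $Ty=(y_1/2,y_2/3)$. On this disc $F$ is convex and $F(Ty)<F(y)$ for $y\ne0$, so (C1) holds. Condition (d) holds with $B=\operatorname{diag}(2,3/2)$. Hence $T$ is a regular MM algorithm and a lifted DCA. But
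\[
S(y)=\big(y_1+\tfrac25y_1y_2,\ \tfrac12y_2+\tfrac13y_1^2\big)
\]
is not a gradient, so no decomposition of $F$ itself generates $T$.
\end{example}

The number of extra variables must in fact grow linearly with $n$, even for the simplest objective.

\begin{theorem}\label{t5}
For each $n\ge2$ there is a regular MM scheme for $F(x)=\frac12\|x\|^2$ on the unit ball of $\R^n$ with the following properties. The maps $D$ and $T$ are $C^\infty$, $T$ has a single fixed point, and every smooth lifting of $T$ has $m\ge(n-1)/2$.
\end{theorem}

By Theorem~\ref{t2}(i), the same scheme has a smooth lifting with $m=3n$.

\section{Application to DCA-Like}\label{s5}
Let $F=f+\sum_ih_i\circ g_i$, where all functions are $C^2$, the $g_i$ are convex, and the $h_i$ are concave and increasing. With parameter $\mu>0$, the DCA-Like step $T_\mu y$ of \citet{LLPT18} minimizes over $X$ the function
\[
U_\mu(x,y)=F(y)+\ip{\nabla f(y)}{x-y}+\frac\mu2\|x-y\|^2+\sum_ih_i'(g_i(y))\big(g_i(x)-g_i(y)\big).
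\]
The step is accepted if $F(T_\mu y)\le U_\mu(T_\mu y,y)$. This test is weaker than majorization, and the underlying decomposition need not be DC. We can now decide whether some other, truly DC, decomposition gives the same iterates.

\begin{corollary}\label{c1}
Fix $\mu>0$. Suppose that $T_\mu$ maps $X$ into $\inte X$, that the test holds at every $y\in X$, and that all fixed points are nondegenerate. Then $T_\mu$ has a $C^2$ lifting if and only if
\begin{equation}\label{nojump}
F(x)<F(y)\quad\text{for all }x\in(y,T_\mu y],\ \text{whenever }T_\mu y\ne y.
\end{equation}
In that case $3n$ extra variables suffice, however many composite terms there are. Condition \eqref{nojump} always holds when $F$ is convex.
\end{corollary}

The corollary concerns a fixed $\mu$. It does not cover backtracking, which changes $\mu$ from step to step. The next example shows that the extra variables of \citet{LLPT18} cannot in general be removed.

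\begin{example}
Let $F(x)=\frac12\|x-b\|^2+\log(1+\|x\|^2)$ with $b\ne0$, on a ball centered at $0$ of radius larger than $\|b\|$. Take $f(x)=\frac12\|x-b\|^2$, $g_1(x)=\|x\|^2$ and $\mu=1$. Then
\[
T_\mu y=\frac{1+\|y\|^2}{3+\|y\|^2}\,b .
\]
Suppose that $T_\mu$ had a lifting with $m=0$. Since $T_\mu y=T_\mu(-y)$, the optimality condition of the subproblem would give $\nabla H(y)=\nabla H(-y)$. Then $y$ and $-y$ would both minimize $H-\ip{\nabla H(y)}{\cdot}$, and so would their midpoint. Hence $\nabla H(0)=\nabla H(y)$, and $T_\mu0=T_\mu y$ by (L2). This is false for $y\ne0$.
\end{example}

\section{Conclusions}
We have shown that, on compact convex sets and under the stated regularity conditions, DCA with extra variables and MM with convex surrogates generate the same algorithms. For regular schemes with finitely many fixed points, the worst-case number of extra variables in a smooth lifting lies between $(n-1)/2$ and $3n$. For $C^2$ objectives and interior iterations with nondegenerate fixed points, membership is decided by descent along each step and one matrix condition at each fixed point. We have not determined the sharp constant in the number of variables, nor whether $h$ in Theorem~\ref{t2}(ii) can be taken separable. Schemes with nonsmooth gaps are also outside our results.

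\appendix
\section*{Supplementary material}
We use two standard facts of convex analysis. The maximum of a continuous family of affine functions, indexed by a compact set, is differentiable wherever exactly one index is active, and its gradient is that of the active function. The gradient of a finite convex function is continuous on the set where it exists.

For $\psi\in C^2(\R^n)$ we write
\[
\overline{\nabla^2\psi}(y)=\int_0^1\nabla^2\psi\big(y+t(Ty-y)\big)\,dt,
\qquad\text{so that}\qquad
\nabla\psi(Ty)-\nabla\psi(y)=\overline{\nabla^2\psi}(y)(Ty-y).
\]

\section{Proof of Proposition \ref{p1}}
Put
\[
V_y(x)=\inf_z\big\{G(x,z)-H(\Lambda y)-\ip{\nabla H(\Lambda y)}{(x,z)-\Lambda y}\big\}.
\]
This function is convex. Convexity of $H$ and (L1) give $V_y\ge F$. The expression in braces equals $F(y)$ at $\Lambda y$, so $V_y(y)=F(y)$. Up to a constant, it is the objective of the DCA subproblem, whose unique minimizer is $\Lambda Ty$. The remaining claims follow. \qed

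\section{Three lemmas}
The first lemma turns a finite-dimensional family of gaps into a lifting.

\begin{lemma}\label{l1}
Let $g:X\to\R^m$ and $w:X\to\R$ be continuous. For $y\in X$, let $L_y$ be an affine function on $\R^{n+m}$ with coefficients continuous in $y$, and put $P_y=w+L_y\circ\Lambda$. Suppose that the following hold for every $y$.

(P1) $P_y(y)=0$, and $P_y>0$ on $X\setminus\{y\}$.

(P2) There is a continuous convex function $V_y$ on $X$, with unique minimizer $Ty$, such that $F\le V_y\le F+P_y$ and $V_y(Ty)=F(Ty)+P_y(Ty)$.

Then $T$ has a lifting with this $g$, with $H\circ\Lambda=w$, and with $\nabla H(\Lambda y)=-\nabla L_y$.
\end{lemma}

\begin{proof}
With $\nu$ ranging over the probability measures on $X$, define
\[
G(Z)=\min\Big\{\int(F+w)\,d\nu:\int\Lambda\,d\nu=Z\Big\},\qquad
H(Z)=\max_{y\in X}\,\big(-L_y(Z)\big),
\]
where $\min\emptyset=+\infty$. Both functions are convex, $H$ is finite, and $G$ is proper and lower semicontinuous by weak compactness. By (P1),
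$H(\Lambda x)=\max_y(w(x)-P_y(x))=w(x)$, and only $y=x$ is active. Hence $\nabla H(\Lambda x)=-\nabla L_x$.

Let $Z=(x,z)$ satisfy $G(Z)<\infty$, and let $\nu$ and $y$ be optimal in the two definitions. Then $x$ is the mean of $\nu$, so $x\in X$. By (P2) and Jensen's inequality,
\[
G(Z)-H(Z)=\int(F+P_y)\,d\nu\ge\int V_y\,d\nu\ge V_y(x)\ge F(x).
\]
Taking $\nu=\delta_x$ gives $(G-H)(\Lambda x)\le F(x)$. This proves (L1).

The subproblem at $\Lambda y$ minimizes $G+L_y$, which amounts to minimizing $\int(F+P_y)\,d\nu$ over all $\nu$. By (P2), $Ty$ is the only minimizer of $F+P_y$. So $\nu=\delta_{Ty}$, which proves (L2).
\end{proof}

\begin{lemma}\label{l2}
Consider a regular scheme with constant $c$, and let $y\in X$. Let $E\in C^2(\R^n)$ satisfy $E(y)=0$, $\nabla E(y)=\nabla E(Ty)=0$, and $\|\nabla^2E\|\le c$ on $X$. Then $V=U(\cdot,y)+E$ is convex on $X$, its unique minimizer is $Ty$, $V(y)=F(y)$, and $V\ge F+\frac c2\|\cdot-y\|^2$.
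\end{lemma}

\begin{proof}
By Taylor's formula, $|E(x)|\le\frac c2\|x-y\|^2$ and $|E(x)-E(Ty)|\le\frac c2\|x-Ty\|^2$ on $X$. Combine these bounds with \eqref{reg} and with its consequence $U(x,y)\ge U(Ty,y)+c\|x-Ty\|^2$.
\end{proof}

Let $\mathcal V$ be the span of the affine functions and the components of $g^*$. We identify each linear form $\ell_i$ with its coefficient vector.

\begin{lemma}\label{l3}
There are constants $\gamma,\Gamma>0$, depending only on $n$, with the following properties.

(i) For $a,b\in\R^n$, the function $\beta_{a,b}(x)=\sum_i\ell_i(x-a)^2\ell_i(x-b)^2$ belongs to $\mathcal V$, and $\beta_{a,b}(x)\ge\gamma\|x-a\|^2\|x-b\|^2$.

(ii) For $u\ne0$ and $r\in\R^n$, there is a matrix $C(u,r)$ in the span of the $\ell_i\ell_i^T$ with $C(u,r)u=r$. It is linear in $r$, smooth and homogeneous of degree $-1$ in $u$, and $\|C(u,r)\|\le\Gamma\|r\|/\|u\|$.

(iii) For $a\ne b$, any values and gradients at $a$ and $b$ are interpolated by an element of $\mathcal V$ whose coefficients depend smoothly on $a$, $b$ and the data.
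\end{lemma}

\begin{proof}
(i) The number $\ell_i(u)$ is the value at $i$ of the polynomial with coefficient vector $u$. For $u,v\ne0$, the product of the two polynomials is nonzero and has degree at most $2n-2$. It therefore cannot vanish at $2n-1$ points. By compactness and homogeneity,
\begin{equation}\label{frame}
\sum_i\ell_i(u)^2\ell_i(v)^2\ge\gamma\|u\|^2\|v\|^2 .
\end{equation}
The quartic part of $\beta_{a,b}$ is $\omega$. Its cubic part is $-2\sum_i\ell_i(a+b)\ell_i^3=-\frac12\ip{\nabla\omega}{a+b}$. Its quadratic part is a combination of the $\ell_i^2$.

(ii) By \eqref{frame}, $N(u)=\sum_i\ell_i(u)^2\ell_i\ell_i^T\succeq\gamma\|u\|^2I$. Take
\[
C(u,r)=\sum_i\ell_i(u)\,\ell_i\big(N(u)^{-1}r\big)\,\ell_i\ell_i^T .
\]

(iii) Let $u=b-a$. An affine function matches the data at $a$. Adding $\frac12\ip{C(u,r)(x-a)}{x-a}$ with a suitable $r$ matches the gradient at $b$. Finally, the function
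\[
\kappa(x)=\sum_i\ell_i(u)\Big(\tfrac13\ell_i(x-a)^3-\tfrac12\ell_i(u)\ell_i(x-a)^2\Big)
\]
belongs to $\mathcal V$. It satisfies $\kappa(a)=0$, $\nabla\kappa(a)=\nabla\kappa(b)=0$ and $\kappa(b)=-\omega(u)/6\ne0$. A multiple of $\kappa$ matches the value at $b$.
\end{proof}

\section{Proof of Theorem \ref{t1}}
We use the following formula for Kergin interpolation \citep{K80,M80}. Let $\sigma_k=\{s\in\R_+^{k+1}:\sum_{j=0}^k s_j=1\}$, with the measure $ds_1\cdots ds_k$ of total mass $1/k!$. For $\psi\in C^4(\R^n)$ and nodes $a_0,\dots,a_3$, not necessarily distinct, the cubic polynomial
\[
K(x)=\sum_{k=0}^3\int_{\sigma_k}\nabla^k\psi\Big(\sum_{j\le k}s_ja_j\Big)[x-a_0,\dots,x-a_{k-1}]\,ds
\]
satisfies
\[
\psi(x)-K(x)=\int_{\sigma_4}\nabla^4\psi\Big(\sum_{j\le3}s_ja_j+s_4x\Big)[x-a_0,\dots,x-a_3]\,ds .
\]

Let $K_y$ be this polynomial for $\psi=D(\cdot,y)$ and the nodes $y,y,Ty,Ty$. Its coefficients are continuous in $y$, including at the fixed points. By compactness there is $M$ such that
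\[
|D(x,y)-K_y(x)|\le M\|x-y\|^2\|x-Ty\|^2\qquad(x,y\in X).
\]
Put $P_y(x)=K_y(x)+(M+1)\|x-y\|^2\|x-Ty\|^2$. This polynomial has degree at most $4$, agrees with $D(\cdot,y)$ at $y$ and $Ty$, and satisfies
\[
P_y(x)\ge D(x,y)+\|x-y\|^2\|x-Ty\|^2\qquad(x\in X).
\]
Together with the hypothesis on $D(Ty,y)$, this gives (P1). Condition (P2) holds with $V_y=U(\cdot,y)$. Apply Lemma~\ref{l1} with $w=0$. \qed

\section{Proof of Theorem \ref{t2}}
\textbf{Part (i).} Since there are finitely many fixed points, we can choose $w\in C^\infty(\R^n)$ with $\nabla^2w(y_0)=\nabla_x^2D(y_0,y_0)$ at each fixed point $y_0$.

For a given $y$, the functions $P_y\in w+\mathcal V$ satisfying (P1) and (P2) form a convex set. It is therefore enough to construct them, continuously in $y$, near each $y_0\in X$. A smooth partition of unity then joins the local families, and Lemma~\ref{l1} applies.

\emph{Case $Ty_0\ne y_0$.} Work on a compact neighborhood of $y_0$ in $X$ on which $\|Ty-y\|\ge\delta>0$. By Lemma~\ref{l3}(iii), there is $P_y^0\in w+\mathcal V$ with the same values and gradients as $D(\cdot,y)$ at $y$ and $Ty$. One of $\|x-y\|$ and $\|x-Ty\|$ is at least $\delta/2$. Hence, for a uniform constant $M$ and all $x\in X$,
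\[
|P_y^0(x)-D(x,y)|\le M\min\{\|x-y\|^2,\|x-Ty\|^2\}\le\frac{4M}{\gamma\delta^2}\,\beta_{y,Ty}(x).
\]
Put $P_y=P_y^0+\frac{4M}{\gamma\delta^2}\beta_{y,Ty}$. Then $P_y\ge D(\cdot,y)$ on $X$, with equality at $y$ and $Ty$. So (P1) holds, and (P2) holds with $V_y=U(\cdot,y)$.

\emph{Case $Ty_0=y_0$.} Work on a neighborhood containing no other fixed point. Let
\[
r_y=\nabla_xD(Ty,y)-\nabla w(Ty)+\nabla w(y)
=\overline{\nabla^2(D(\cdot,y)-w)}(y)\,(Ty-y).
\]
By the choice of $w$, $\|r_y\|=o(\|Ty-y\|)$ as $y\to y_0$. Thus $C_y=C(Ty-y,r_y)$, extended by $C_{y_0}=0$, is continuous. Put
\[
P_y^0(x)=w(x)-w(y)-\ip{\nabla w(y)}{x-y}+\tfrac12\ip{C_y(x-y)}{x-y},
\qquad R_y=P_y^0-D(\cdot,y).
\]
Then $R_y(y)=0$ and $\nabla R_y(y)=\nabla R_y(Ty)=0$. Moreover, $\nabla^2R_y(x)\to0$ as $(x,y)\to(y_0,y_0)$.

Given $\varepsilon>0$, choose $\rho>0$ and shrink the neighborhood so that $y$ and $Ty$ lie within $\rho/2$ of $y_0$, and $\|\nabla^2R_y(x)\|\le\varepsilon$ for $\|x-y_0\|\le2\rho$. On this ball, $\|\nabla R_y\|\le3\rho\varepsilon$ and $|R_y|\le5\rho^2\varepsilon$.

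Let $\chi(x)=\chi_1((x-y_0)/\rho)$, where $\chi_1$ is a fixed smooth cutoff that equals $1$ on the unit ball and is supported in the ball of radius $2$. Then $\|\nabla^2(\chi R_y)\|\le M_1\varepsilon$, where $M_1$ depends only on $\chi_1$. Take $\varepsilon=c/M_1$, so that Lemma~\ref{l2} applies to $V_y=U(\cdot,y)+\chi R_y$.

Set $P_y=P_y^0+M_2\beta_{y,Ty}$. We have
\[
F+P_y-V_y=(1-\chi)R_y+M_2\beta_{y,Ty}.
\]
This vanishes at $y$ and $Ty$. Wherever $\chi\ne1$ we have $\beta_{y,Ty}\ge\gamma\rho^4/16$, and $R_y$ is uniformly bounded on $X$. So the right side is nonnegative on $X$ for large $M_2$. This proves (P2), and (P1) follows from $P_y\ge V_y-F\ge\frac c2\|\cdot-y\|^2$.

The resulting lifting is $C^2$ because $H\circ\Lambda=w$. If $D$ and $T$ are $C^\infty$, the coefficients in both cases are $C^\infty$ in $y$ away from the fixed points, so the lifting is smooth.

\medskip\noindent\textbf{Part (ii).} Let $0<\varepsilon\le c/2$. There are points $y_1,\dots,y_p\in X$ and continuous weights $\chi_a>0$ with $\sum_a\chi_a=1$ such that
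\[
R_y=D(\cdot,y)-\sum_a\chi_a(y)D(\cdot,y_a)
\]
and its first two derivatives are bounded by $\varepsilon$ on $X$. Indeed, take a sufficiently fine partition of unity and mix it with a small multiple of the uniform weights. Define
\[
q_y(x)=R_y(y)+\ip{\nabla R_y(y)}{x-y}+\tfrac12\ip{\overline{\nabla^2R_y}(y)(x-y)}{x-y}.
\]
Lemma~\ref{l2} applies to $E=q_y-R_y$, and gives the surrogate
\[
V_y=U(\cdot,y)+q_y-R_y=\sum_a\chi_a(y)U(\cdot,y_a)+q_y .
\]

Let $\pi_1,\dots,\pi_s$ be the monomials of degree at most $2$, scaled so that $\|\nabla^2\pi_b\|\le c$. Write $q_y=\sum_b\tau_b(y)\pi_b$. For $\varepsilon$ small enough, $|\tau_b(y)|<1/s$ for all $b$ and $y$. Put
\[
g_{a,b,\pm}=U(\cdot,y_a)\pm\pi_b,\qquad
\lambda_{a,b,\pm}(y)=\tfrac12\chi_a(y)\big(1/s\pm\tau_b(y)\big).
\]
These functions $g_{a,b,\pm}$ are convex on $X$. The weights are positive and continuous, and $\ip{\lambda(y)}{g(x)}=V_y(x)$.

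The function $h(z)=\min_{y\in X}\ip{\lambda(y)}{z}$ is concave and increasing. By Lemma~\ref{l2}, $h(g(x))=\min_yV_y(x)=F(x)$, and only $y=x$ is active. This gives (L1) and $\nabla h(g(x))=\lambda(x)$.

The subproblem at $\Lambda y$ minimizes $\ip{\lambda(y)}{z}$ subject to $x\in X$ and $z\ge g(x)$. Positivity of the weights forces $z=g(x)$. Then $x$ minimizes $V_y$, so $x=Ty$, which is (L2). \qed

\section{Proof of Theorem \ref{t3}}
\textbf{Part (i), necessity.} Let $Ty\ne y$. The convex majorant $V_y=U(\cdot,y)$ gives, for $0\le t\le1$,
\begin{equation}\label{chord}
F(y+t(Ty-y))\le F(y)-t\big(F(y)-V_y(Ty)\big),\qquad F(y)-V_y(Ty)>0 .
\end{equation}
This implies (C1). Since $Ty$ is interior, $\nabla V_y(Ty)=0$, and we also have $\nabla V_y(y)=\nabla F(y)$. So the identity in (C2) holds with $B(y)=\overline{\nabla^2V_y}(y)$. The two matrix inequalities follow from \eqref{reg}.

\medskip\noindent\textbf{Part (i), sufficiency.} Fix a closed ball $\mathbb B$ containing $X$ in its interior.

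\emph{Step 1: a surrogate at one point.} For $y_0\in X$ we construct $U_0\in C^2(\R^n)$ and $c_0>0$ such that
\begin{equation}\label{onept}
U_0(y_0)=F(y_0),\qquad\nabla U_0(Ty_0)=0,\qquad
\nabla^2U_0\succ0\ \text{ and }\ U_0-F\ge c_0\|\cdot-y_0\|^2\ \text{ on }\mathbb B .
\end{equation}
Note that these imply $\nabla U_0(y_0)=\nabla F(y_0)$.

If $y_0$ is fixed, then $\nabla F(y_0)=0$ by (C2). Since $B(y_0)\succ0$ and $B(y_0)\succ\nabla^2F(y_0)$, we can take, with $M$ large,
\[
U_0(x)=F(y_0)+\tfrac12\ip{B(y_0)(x-y_0)}{x-y_0}+M\|x-y_0\|^4 .
\]

Otherwise let $d=Ty_0-y_0$ and write $x=y_0+td+v$ with $v\perp d$. As $x$ ranges over $\mathbb B$, $t$ ranges over a compact interval $J$. Put $\phi(t)=F(y_0+td)$ and $p=-\phi'(0)>0$. By (C1), there are $\alpha,\eta>0$ with $\phi(t)\le\phi(0)-\alpha t$ on $[0,1+\eta]$. Define $u\in C^2(\R)$ by
\[
u(0)=\phi(0),\qquad
u'(t)=-p\,\frac{e^{-kt}-e^{-k}}{1-e^{-k}}+M_1\max\{t-1,0\}^2 .
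\]
Then $u'(0)=\phi'(0)$, $u'(1)=0$ and $u''(t)\ge pke^{-kt}$. Also $u\ge u(1)\ge\phi(0)-p/k$. Let $t_k=(\ln k)/(2k)$. We compare $u$ with $\phi$ on three parts of $J$, choosing first $k$ and then $M_1$ large.
\begin{itemize}
\item For $t\le t_k$ we have $u''\ge p\sqrt k\ge\phi''+2$, so $u-\phi\ge t^2$.
\item For $t_k\le t\le1+\eta$ we have $\phi\le\phi(0)-\alpha t_k<\phi(0)-p/k\le u$.
\item For $t\ge1+\eta$ we have $u>\phi$ by the choice of $M_1$.
\end{itemize}
Hence $u-\phi\ge c_1t^2$ on $J$ for some $c_1>0$. Put
\[
U_0(x)=u(t)+(1-t)\ip{\nabla F(y_0)}{v}+M_2\|v\|^2 .
\]
The two equalities in \eqref{onept} hold. On $\mathbb B$ we have $F(x)=\phi(t)+\ip{\nabla F(y_0)}{v}+O(|t|\|v\|+\|v\|^2)$. Therefore
\[
U_0-F\ge c_1t^2+M_2\|v\|^2-M_3\big(|t|\|v\|+\|v\|^2\big),
\]
with $M_3$ independent of $M_2$. Since $\min_Ju''>0$, both inequalities in \eqref{onept} hold for large $M_2$.

\emph{Step 2: nearby points.} For $y$ near $y_0$, let $r_y=\nabla U_0(y)-\nabla U_0(Ty)-\nabla F(y)$. Put
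\[
C_y=B(y)-\overline{\nabla^2U_0}(y)\ \text{ if $y_0$ is fixed},\qquad
C_y=C(Ty-y,r_y)\ \text{ otherwise}.
\]
In both cases $C_y$ is symmetric and continuous, $C_{y_0}=0$, and $C_y(Ty-y)=r_y$. The function
\[
U_y(x)=U_0(x)+F(y)-U_0(y)+\ip{\nabla F(y)-\nabla U_0(y)}{x-y}+\tfrac12\ip{C_y(x-y)}{x-y}
\]
agrees with $F$ to first order at $y$ and satisfies $\nabla U_y(Ty)=0$.

As $y\to y_0$, $U_y$ tends to $U_0$ in $C^2(\mathbb B)$, so it is uniformly strongly convex for $y$ close to $y_0$. By \eqref{onept}, $\nabla^2(U_0-F)(y_0)\succeq2c_0I$. Thus, for $y$ close to $y_0$, we have $\nabla^2(U_y-F)\succeq c_0I$ on a fixed small ball around $y_0$. On the rest of $\mathbb B$, $U_y-F$ is bounded below by a positive constant. So \eqref{reg} holds uniformly near $y_0$.

These properties are preserved by convex combinations at fixed $y$. A finite partition of unity in $y$ now gives a regular scheme with map $T$.

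\medskip\noindent\textbf{Part (ii).}
\emph{(a) implies (d).} Proposition~\ref{p1} gives \eqref{chord}, and hence (C1). Let $w=H\circ\Lambda$ and
\begin{equation}\label{gap}
P_y(x)=w(x)-w(y)-\ip{\nabla H(\Lambda y)}{\Lambda x-\Lambda y}.
\end{equation}
This function is nonnegative on $X$ and vanishes at $y$. Its first two $x$-derivatives are jointly continuous. By (L1), $G\circ\Lambda=F+w$, so by (L2) the point $Ty$ minimizes $F+P_y$ over $X$. For interior $y$ we obtain
\begin{equation}\label{foc}
\nabla P_y(y)=0,\qquad\nabla(F+P_y)(Ty)=0 .
\end{equation}
Hence $\nabla F(y)=B(y)(y-Ty)$, where $B(y)=\overline{\nabla^2(F+P_y)}(y)$ is continuous.

At a fixed point $y_0$, this gives $\nabla F(y_0)=0$ and $Q=B(I-A)$ with $B=B(y_0)$. The point $y_0$ minimizes both $F+P_{y_0}$ and $P_{y_0}$, so $B\succeq0$ and $B-Q\succeq0$. Now $B$ is invertible because $Q$ is, and $B-Q=BA$ is invertible because $A$ is. Both inequalities are therefore strict.

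\emph{(d) implies (c).} At a fixed point $y_0$, the matrix $I-A$ is invertible. So $\|y-Ty\|$ is comparable to $\|y-y_0\|$ near $y_0$, while $\nabla F(y)-B(y-Ty)=o(\|y-y_0\|)$. Thus (C2) holds with
\[
B(y)=B+C\big(y-Ty,\ \nabla F(y)-B(y-Ty)\big),\qquad B(y_0)=B,
\]
and part (i) applies.

\emph{(c) implies (b).} By part (i), (C2) holds, so $Q=B(y_0)(I-A)$ at each fixed point. Then $I-A$ is invertible and the fixed point is isolated. By compactness there are finitely many, and Theorem~\ref{t2}(i) applies.

Finally, (b) clearly implies (a). \qed

\section{Proof of Theorem \ref{t4}}
Since $G=F+H$ is convex and $Ty$ is interior, a decomposition generates $T$ if and only if
\begin{equation}\label{cohom}
\nabla H(y)=\nabla F(Ty)+\nabla H(Ty)\qquad(y\in X).
\end{equation}

(i) If $H_1$ and $H_2$ both satisfy \eqref{cohom}, then $v=\nabla H_1-\nabla H_2$ is continuous and $v\circ T=v$. Thus $v(y)=v(\lim_kT^ky)$ takes finitely many values. As $X$ is connected, $v$ is constant.

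(ii) Let $x^*$ be the common limit. Iterating \eqref{cohom} shows that the series converges and that $S=\nabla H-\nabla H(x^*)$. So $H-\ip{\nabla H(x^*)}{\cdot}$ has the required properties. Conversely, if $\nabla H=S$, then \eqref{cohom} follows from the definition of $S$. \qed

\section{Proof of Theorem \ref{t5}}
The $r$-jet of a map at a point is the list of its derivatives of order at most $r$. For a scalar function on $\R^n$ it has $N_r=\binom{n+r}{n}$ entries. As $r\to\infty$, $N_r\to\infty$ and $N_{r+1}/N_r\to1$. We can therefore fix integers $r,K\ge1$ such that
\begin{equation}\label{count}
(m+1)(K+1)N_{r+1}+mKN_r<nK(N_r-1)
\end{equation}
for every integer $m\ge0$ with $2m+1<n$. Let $y_k=2^{-k}e_1$ for $k\ge1$.

\emph{Step 1: a constraint on the jets of $T$.} Let $T:X\to\inte X$ be $C^\infty$, with $0$ as its only fixed point and with $Ty_k=y_{k+1}$. Suppose that $T$ has a smooth lifting with $2m+1<n$. Put $w=H\circ\Lambda$ and $\lambda=\nabla_zH\circ\Lambda$. The maps $g$ and $\lambda$ are $C^\infty$ near each $y_k$, and so is $w$ by the chain rule.

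By \eqref{gap} and \eqref{foc}, $\Theta(Ty,y)=0$ for interior $y$, where
\[
\Theta(x,y)=\nabla(F+P_y)(x)=x+\nabla w(x)-\nabla w(y)-\big(Dg(x)-Dg(y)\big)^T\lambda(y).
\]
Since $0$ minimizes $P_0$, we have $\partial_x\Theta(0,0)\succeq I$. By continuity, $\partial_x\Theta(y_{k+1},y_k)$ is invertible for all large $k$.

Let $j$ be large. By implicit differentiation, the derivatives of orders $1,\dots,r$ of $T$ at $y_j,\dots,y_{j+K-1}$ are determined by the following data:
\begin{itemize}
\item the $(r+1)$-jets of $g$ and $w$ at $y_j,\dots,y_{j+K}$;
\item the $r$-jets of $\lambda$ at $y_j,\dots,y_{j+K-1}$.
\end{itemize}
They are given by a rational map that does not depend on the lifting. This map is smooth on the open set of data for which the $K$ matrices $\partial_x\Theta$ are invertible. Its domain and target have the dimensions on the left and right of \eqref{count}. Its image $\mathcal N_{j,m}$ therefore has Lebesgue measure zero.

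\emph{Step 2: a map that violates the constraint.} The balls with centers $y_k$ and radii $\|y_k\|/4$ are disjoint. Let $\chi_k$ be a smooth cutoff supported in the $k$th ball and equal to $1$ near $y_k$. Put
\[
Ty=\frac y2+\rho(y),\qquad\rho(y)=\sum_{k\ge1}\chi_k(y)\,p_k(y-y_k),
\]
where each $p_k:\R^n\to\R^n$ is a polynomial map of degree at most $r$ with no constant term.

Fix a small $\varepsilon\in(0,1/4)$. Draw the $p_k$ independently and uniformly from balls in coefficient space. Take these balls so small that the $k$th summand and its derivatives of order at most $k$ are bounded by $\varepsilon2^{-k^2-2}$. Then $\rho$ is $C^\infty$, it vanishes to infinite order at $0$, and $\|\rho(y)\|\le\varepsilon\|y\|$. So $T$ is as at the start of Step 1.

For each $j$, the derivatives of orders $1,\dots,r$ of $T$ at $y_j,\dots,y_{j+K-1}$ have an absolutely continuous joint law. Almost surely they avoid $\mathcal N_{j,m}$ for every $j$ and every $m$ with $2m+1<n$. Fix such a realization. By Step 1, each of its smooth liftings has $m\ge(n-1)/2$.

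\emph{Step 3: this map is an MM algorithm.} Put
\[
M(y)=I+C\big(y-Ty,\,2\rho(y)\big)\quad(y\ne0),\qquad M(0)=I .
\]
We have $\|y-Ty\|\ge\|y\|/4$, and $\rho$ vanishes to infinite order at $0$. By Lemma~\ref{l3}(ii), $M$ is $C^\infty$, and $\|M-I\|\le\frac12$ if $\varepsilon$ is small enough. Moreover,
\[
M(y)(y-Ty)=y-Ty+2\rho(y)=Ty .
\]
Hence $D(x,y)=\frac12\ip{M(y)(x-y)}{x-y}$ defines a regular scheme with $c=\frac14$, and the gradient of its surrogate vanishes at $Ty$. \qed

\section{Proof of Corollary \ref{c1}}
Write $T=T_\mu$. Necessity follows from Theorem~\ref{t3}(ii). For sufficiency we verify condition (d) of that theorem.

We have $\nabla_xU_\mu(y,y)=\nabla F(y)$ and $\nabla_xU_\mu(Ty,y)=0$. Therefore
\[
\nabla F(y)=B(y)(y-Ty),\qquad B(y)=\overline{\nabla^2U_\mu(\cdot,y)}(y)\succeq\mu I .
\]
This identity and \eqref{nojump} give (C1). At a fixed point $y_0$, the identity gives $\nabla F(y_0)=0$ and $Q=B(I-A)$ with $B=B(y_0)\succ0$. In particular, $I-A$ is invertible.

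As $y\to y_0$, the acceptance test reads
\[
0\le U_\mu(Ty,y)-F(Ty)=\tfrac12\ip{(B-Q)(Ty-y)}{Ty-y}+o(\|Ty-y\|^2).
\]
Because $I-A$ is invertible, every unit vector is a limit of $(Ty-y)/\|Ty-y\|$. Hence $B\succeq Q$, and $B\succ Q$ because $B-Q=BA$ is invertible. So (d) holds, and (b) gives the bound $3n$.

Finally, if $Ty\ne y$, then $F(Ty)\le U_\mu(Ty,y)<F(y)$. For convex $F$ this implies \eqref{nojump}. \qed

\end{document}
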